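# A Short Proof of the Limit Theorems for Budget Allocation in the Evaluation of Simulation-Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

We give a short proof of the multivariate central limit theorems of Guo and Henderson for nested-simulation estimators of distribution functions and quantiles, and deduce the optimal budget allocations. No single-budget limit theorem or bias expansion is assumed. The main step uses dominated convergence to replace the inner simulation noise by Gaussian noise. Several of the original conditions prove unnecessary. One boundary case of the discrete theorem is false as stated, and we correct it.

General Terms: Simulation, Optimization, Theory

## 1. INTRODUCTION

A simulation-optimization algorithm observes its objective $g(x):=\mathbb E\,G(x)$ only through replications of a random output $G(x)$. After $t$ replications it returns a random design $X(t)$, whose true quality is

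$$V(t):=g(X(t)).$$

To estimate the distribution of $V(t)$, one runs the algorithm $n$ times and evaluates each returned design with $m$ further replications. Increasing $n$ reduces variance, increasing $m$ reduces bias, and both draw on a total budget $T$.

Guo and Henderson [n.d.], henceforth GH, determine the best division of this budget. Their analysis culminates in joint central limit theorems for several values of $t$ (GH Theorems 6.7, 6.9 and 6.11). These contain the single-budget limits behind their allocations for distribution functions and quantiles. GH first treat equal outer sample sizes and then decompose the general case into blocks. The hardest ingredient, the asymptotic bias, is imported from Lee [1998] for continuous feasible regions and from Lee and Glynn [2003] for discrete ones.

The closest earlier work is that of Lee, which we know through GH's account. Its conditions are phrased in terms of a conditional Edgeworth expansion, and we keep that idea. Our bound on the Edgeworth remainder follows the classical Fourier method [Feller 1971, Chapter XVI]; see Derumigny et al. [2021] for bounds with explicit constants. The inversion from distribution functions to quantiles is also standard, and GH use it too. The step we have not found elsewhere is the treatment of the remainder. After multiplication by $m$, it has an integrable bound and vanishes at each fixed design, so its average needs no further estimation.

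Direct Taylor arguments for the bias are available under other assumptions. Gordy and Juneja [2010] and Giorgi et al. [2018] require the true value and the inner error to have a joint density that is smooth uniformly in $m$. Jochmans and Weidner [2019] work in a location-scale model. Neither property follows from the conditions of GH, as Section 3.2 shows.

This paper makes three contributions.

— It proves the bias expansions from scratch. The only tools beyond elementary probability and analysis are Esseen's smoothing inequality and, for the limit theorems, Lindeberg's theorem.

— It obtains all three joint limits from one covariance calculation, with no separate equal-size case.

— It dispenses with GH's conditions A2, A4, A6, B3, B6, B7 and C3, and repairs the boundary case of their discrete theorem.

Section 2 fixes notation. Sections 3 and 4 give the bias estimates, Section 5 the main theorem, and Section 6 the allocations. Section 7 summarizes. The conditions appear in Appendices A–C, the two quoted tools in Appendix D, and complete proofs in Appendix E.

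## 2. FRAMEWORK

Fix budgets $t_1<\dots<t_l$. Let $V_k:=g(X(t_k))$, where all $l$ designs come from one run of the algorithm, and let $F_k$ be the distribution function of $V_k$. On run $i$, let $Z_{ki}$ be the average of $m_k$ conditionally i.i.d. replications at the $k$th design. The vectors $(Z_{1i},\dots,Z_{li})$ are i.i.d. in $i$. The estimators for budget $t_k$ use the first $n_k$ runs:

$$\hat F_k(r):=\frac1{n_k}\sum_{i=1}^{n_k}\mathbb I(Z_{ki}\le r),\qquad Q_k:=\sup\{r:\hat F_k(r)<p_k\}.$$

Here $0<p_k<1$, and $Q_k$ estimates $q_k:=\sup\{r:F_k(r)<p_k\}$.

For a single budget we drop the subscripts and write $G=G(X)$. Given a threshold $r$, define

$$\sigma^2:=\operatorname{Var}(G\mid X),\qquad Y:=\frac{V-r}{\sigma},\qquad \xi:=\frac{G-V}{\sigma},$$

$$\kappa:=\mathbb E[\xi^3\mid X],\qquad \beta:=\mathbb E[\xi^4\mid X],\qquad M:=\mathbb E[(G-V)^4\mid X]=\beta\sigma^4 .$$

The Cauchy–Schwarz inequality gives $\beta\ge1$ and $\kappa^2\le\beta$. Throughout, $N$ is a standard normal variable independent of $X$, with distribution function $\Phi$ and density $\phi$.

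## 3. DISTRIBUTION FUNCTION

The bias of $\hat F(r)$ is $P(Z\le r)-F(r)$. It depends on $m$ but not on $n$.

### 3.1. Discrete Feasible Region

**Proposition 3.1.** *Under the conditions of Appendix A,* $|P(Z\le r)-F(r)|\le e^{-m\eta^*}$.

This is Chernoff's bound, applied at each design.

### 3.2. Continuous Feasible Region

**Lemma 3.2.** *Assume B1 and B2 of Appendix B. There are nonrandom constants $\sigma_0>0$ and $C$ such that, almost surely, $\sigma\ge\sigma_0$ and, for every $m\ge1$,*

$$\sup_u\left|P\Big(\frac{\sqrt m\,(Z-V)}{\sigma}\le u\,\Big|\,X\Big)-\Phi(u)+\frac{\kappa\,\phi''(u)}{6\sqrt m}\right|\le \frac{CM}{m}.$$

This error has the same order as the bias we want to compute. It suffices nonetheless, because $\mathbb EM<\infty$.

**Proposition 3.3.** *Under the conditions of Appendix B, for each fixed $L$ and uniformly over $|\delta|\le L/m$,*

$$P(Z\le r+\delta)=P\big(V+\sigma N/\sqrt m\le r+\delta\big)+o(1/m).\tag{1}$$

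*Moreover,*

$$P(Z\le r)=F(r)+\frac{f_Y'(0)}{2m}+o(1/m).\tag{2}$$

*Proof Sketch.* At a fixed design with $V\ne r$, Markov's inequality makes the remainder $O(m^{-2})$. Lemma 3.2 then permits dominated convergence. The skewness term averages out because $\phi'''$ is orthogonal to affine functions. □

To see why the Taylor arguments cited in Section 1 do not give (2), let $X$ have a smooth, compactly supported density that is positive at $r=0$, and let $G=X+\xi$. Take $\xi$ standard normal when $X\le0$. When $X>0$, give it a non-normal, positive, continuous density with the same first four moments. GH's conditions B1–B7 hold, but for every $m$ the conditional law of $Z-V$ jumps at $V=r$.

## 4. QUANTILES

For quantiles we need (2) at a threshold that moves by $O(1/m)$. Here $Y$ is defined with $r=q$.

**Proposition 4.1.** *Under the conditions of Appendix C, for each fixed $L$ and uniformly over $|\delta|\le L/m$,*

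$$P(Z\le q+\delta)=p+F'(q)\,\delta+\frac{f_Y'(0)}{2m}+o(1/m).\tag{3}$$

*Proof Sketch.* By (1) the noise may be taken Gaussian. Near $q$, the density of $V+\sigma N/\sqrt m$ is close to $F'(q)$. □

## 5. MULTIDIMENSIONAL CENTRAL LIMIT THEOREMS

Fix thresholds $r_k$ and constants $a_k,b_k\in(0,\infty)$. Let $W\sim\mathcal N(0,\Sigma)$, where

$$\Sigma_{kj}:=\frac{\operatorname{Cov}\big(\mathbb I(V_k\le r_k),\,\mathbb I(V_j\le r_j)\big)}{\max(b_k,b_j)}.$$

When $n_1\ge\dots\ge n_l$, this is GH's matrix $B_{\min}\circ\Lambda$. We do not need that ordering. Write $[x_k]_k$ for the vector with entries $x_k$, and put $d_k:=f_{Y_k}'(0)$ in the continuous case.

**Theorem 5.1.** *Let $T\to\infty$.*

*(a) For each $k$, assume the conditions of Appendix A, $n_k\sim b_kT/\log T$, and $m_k\sim a_k\log T$ with $a_k\ge1/(2\eta_k^*)$. If $a_k=1/(2\eta_k^*)$, assume also that*

$$\sqrt{T/\log T}\;e^{-m_k\eta_k^*}\to0.\tag{4}$$

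*Then*

$$\sqrt{T/\log T}\,\big[\hat F_k(r_k)-F_k(r_k)\big]_k\Rightarrow W.$$

*(b) For each $k$, assume the conditions of Appendix B, $m_k\sim a_kT^{1/3}$ and $n_k\sim b_kT^{2/3}$. Then*

$$T^{1/3}\big[\hat F_k(r_k)-F_k(r_k)\big]_k\Rightarrow\Big[W_k+\frac{d_k}{2a_k}\Big]_k .$$

*(c) For each $k$, assume the conditions of Appendix C, with $r_k=q_k$ and run lengths as in (b). Then*

$$T^{1/3}\big[Q_k-q_k\big]_k\Rightarrow\Big[\frac1{F_k'(q_k)}\Big(W_k-\frac{d_k}{2a_k}\Big)\Big]_k .$$

*Proof Sketch.* The centered estimators are sums of small independent vectors, so Lindeberg's theorem applies. Sections 3 and 4 supply their means. □

Parts (b) and (c) are GH Theorems 6.9 and 6.11, under fewer conditions. Part (a) is GH Theorem 6.7 with the addition of (4). Condition (4) is automatic when $a_k>1/(2\eta_k^*)$. At the boundary it holds whenever $m_k\ge a_k\log T-O(1)$, and so for either rounding of $a_k\log T$.

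Some such addition is necessary. Let $r=0$, and let $X$ be uniform on two designs with outputs $\mathcal N(-1,1)$ and $\mathcal N(2,1)$. GH's conditions A1–A6 hold with $\eta^*=1/2$. The choice $m=\lfloor\log T-\sqrt{\log T}\rfloor$, $n\sim T/\log T$ satisfies $m\sim(\log T)/(2\eta^*)$. The bias is

$$\tfrac12\big[\Phi(-2\sqrt m)-\Phi(-\sqrt m)\big]\sim-\frac{e^{-m/2}}{2\sqrt{2\pi m}}.$$

After multiplication by $\sqrt{T/\log T}$, its magnitude has order $e^{\frac12\sqrt{\log T}}/\log T\to\infty$. The normalized variance stays bounded, so there is no limit in distribution.

## 6. OPTIMAL BUDGET ALLOCATION

As in GH, the asymptotic mean squared error (AMSE) is the second moment of the limit law divided by the square of the normalizing factor. Integrality of the run lengths is ignored when optimizing.

### 6.1. The Single-Budget Case

Let $n(t+m)=T$. Put $v:=F(r)(1-F(r))$ and $d:=f_Y'(0)$.

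**Corollary 6.1.**

*(a) Suppose $\operatorname{Var}G<\infty$ and $\rho:=\operatorname{Var}V/\operatorname{Var}G\in(0,1)$. The mean squared error of $n^{-1}\sum_iZ_i$ as an estimator of $\mathbb EV$ is least at $m=\sqrt{(1/\rho-1)t}$, where it equals $(\sqrt{1-\rho}+\sqrt{\rho t})^2\operatorname{Var}G/T$.*

*(b) Among the allocations in Theorem 5.1(a), the AMSE is least at $a=1/(2\eta^*)$, where it equals $v\log T/(2\eta^*T)$.*

*(c) In Theorem 5.1(b), suppose $vd\neq0$. The AMSE is least at $a=1/b=(d^2/(2v))^{1/3}$, where it equals $3\big(|d|v/(4T)\big)^{2/3}$. The same holds in Theorem 5.1(c), with $v=p(1-p)$ and the AMSE divided by $F'(q)^2$.*

### 6.2. The Multiple-Budget Case

Suppose budget $t_k$ is simulated separately with effort $T_k\to\infty$, where $\sum_kT_k=T$. Each minimum in Corollary 6.1 has the form $\gamma_k\,e(T_k)$, where $e(T)$ is $1/T$, $(\log T)/T$ or $T^{-2/3}$. Set $\alpha=1$, $1$ or $2/3$, respectively, and assume every $\gamma_k>0$.

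**Corollary 6.2.** *The asymptotically smallest maximum and sum of the $l$ errors are, respectively,*

$$\Big(\sum_k\gamma_k^{1/\alpha}\Big)^{\alpha}e(T)\qquad\text{and}\qquad\Big(\sum_k\gamma_k^{1/(1+\alpha)}\Big)^{1+\alpha}e(T).$$

*They are attained exactly when the fractions $T_k/T$ converge to limits proportional to $\gamma_k^{1/\alpha}$ and to $\gamma_k^{1/(1+\alpha)}$, respectively.*

These two corollaries give GH Theorems 3.3, 3.5, 3.7, 4.3, 4.7, 4.8 and 5.4, and GH Corollaries 4.6 and 5.3.

## 7. SUMMARY

The joint fluctuations of the nested estimators follow from one covariance calculation. The bias follows from Chernoff's bound in the discrete case and from replacement by Gaussian noise in the continuous case. Since the replacement tolerates a threshold shift of order $1/m$, it covers quantiles as well.

## A. CONDITIONS FOR A DISCRETE FEASIBLE REGION

The design $X$ takes countably many values $x$, each $G(x)$ has an everywhere finite moment generating function, and

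$$\eta^*:=\inf_x\eta(x)>0,\qquad \eta(x):=\sup_\theta\big\{\theta r-\log\mathbb E e^{\theta G(x)}\big\}.$$

This follows from GH's A1, A3 and A5. The first two make each $\eta(x)$ positive, and the third says that the infimum is attained.

## B. CONDITIONS FOR A CONTINUOUS FEASIBLE REGION

We keep GH's labels, with a prime marking a weakened condition.

- **B1.** $\mathbb EG^4<\infty$.
- **B2.** There are $\epsilon>0$ and a probability density $\tilde g$ such that, almost surely, $P(G\in A\mid X)\ge\epsilon\int_A\tilde g$ for all Borel sets $A$.
- **B4′.** $Y$ has a density $f_Y$ that is differentiable at $0$.
- **B5′.** $K(y):=\mathbb E[\kappa\,\mathbb I(Y\le y)]$ is differentiable at $0$.

Here B1 is the weakest case of GH's moment condition. Their coefficient $\chi_{1,1}$ is a constant multiple of $\kappa$, so their B5 asks that $f_Y(y)\,\mathbb E[\kappa\mid Y=y]$ be continuously differentiable. The function $K$ is its indefinite integral, so B5′ follows.

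## C. CONDITIONS FOR QUANTILES

The conditions of Appendix B hold at $r=q$, as they do under the hypotheses of GH Theorem 5.1, and $F'(q)>0$. The pair $(V,\sigma)$ has a density $h$, differentiable in its first argument, such that for some $\epsilon_0>0$:

- **C6.** $\displaystyle\sup_{|x-q|<\epsilon_0}\ \sup_{y\in\mathbb R}\int_0^\infty z^2\,h(x+yz,z)^2\,dz<\infty$.
- **C7.** $\displaystyle\sup_{|x-q|<\epsilon_0}\ \sup_{y\in\mathbb R}\int_0^\infty z^4\,[\partial_1h(x+yz,z)]^2\,dz<\infty$.

## D. TWO CLASSICAL LEMMAS

**Lemma D.1** (Esseen; see Feller [1971, Section XVI.3, Lemma 2]). *Let $S$ have mean zero. Let $H$ satisfy $H(-\infty)=0$ and $H(\infty)=1$, and have a bounded, integrable derivative. Suppose $\hat H(s):=\int e^{isu}H'(u)\,du$ is continuously differentiable with $\hat H'(0)=0$. Then, for every $L>0$,*

$$\sup_u|P(S\le u)-H(u)|\le\frac1\pi\int_{-L}^{L}\frac{|\mathbb Ee^{isS}-\hat H(s)|}{|s|}\,ds+\frac{24\sup|H'|}{\pi L}.$$

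**Lemma D.2** (Lindeberg, bounded case; see van der Vaart [1998, Proposition 2.27]). *For each $T$, consider a finite sum of independent, centered random vectors whose norms are at most a constant $\epsilon_T\to0$. If the covariance matrix of the sum tends to $\Sigma$, then the sum converges in distribution to $\mathcal N(0,\Sigma)$.*

## E. PROOFS

The letter $C$ denotes a nonrandom constant, independent of $m$, that may change from line to line.

**Proof of Proposition 3.1.** Jensen's inequality gives $\theta r-\log\mathbb Ee^{\theta G(x)}\le\theta(r-g(x))$. Since $\eta(x)>0$, it follows that $g(x)\ne r$, and that only $\theta$ with the sign of $r-g(x)$ contribute to the supremum defining $\eta(x)$. Markov's inequality for $e^{\theta m(Z-r)}$, optimized over these $\theta$, yields

$$P\big(\mathbb I(Z\le r)\ne\mathbb I(V\le r)\mid X=x\big)\le e^{-m\eta(x)}\le e^{-m\eta^*}.$$

Now average over $x$. □

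**Proof of Lemma 3.2.** Let $U,U'$ be independent with density $\tilde g$ and characteristic function $\chi$. By B2, $\sigma^2\ge\sigma_0^2:=\epsilon\operatorname{Var}U>0$. For $|\theta|\le1$,

$$2(1-|\chi(\theta)|)\ge1-|\chi(\theta)|^2=\mathbb E\big[1-\cos\theta(U-U')\big]\ge\frac{\theta^2}{3}\,\mathbb E\big[(U-U')^2\,\mathbb I(|U-U'|\le1)\big].$$

Because $U$ has a density, the last expectation is positive and $\sup_{|\theta|\ge1}|\chi(\theta)|<1$. Hence B2 gives a constant $c\in(0,\sigma_0^2/4]$ with

$$\big|\mathbb E[e^{i\theta G}\mid X]\big|\le1-\epsilon(1-|\chi(\theta)|)\le e^{-c\min(\theta^2,1)} .$$

Condition on $X$ from now on. Let $\psi$ be the characteristic function of $\xi$, and put $\lambda:=c/\sigma^2\le1/4$. Then $|\psi(s)|^m\le e^{-\lambda ms^2}+e^{-cm}$. We claim that, for all real $s$,

$$D(s):=\Big|\psi(s)^m-e^{-ms^2/2}\Big(1+\frac{m\kappa(is)^3}6\Big)\Big|\le C\beta s^2\big(e^{-\lambda ms^2}+e^{-cm}\big).\tag{5}$$

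If $\beta s^2>1/4$, then $1\le4\beta s^2$ and $|\kappa|\le2\beta|s|$. Thus

$$D(s)\le4\beta s^2|\psi(s)|^m+\beta s^2(4+ms^2)e^{-ms^2/2},$$

which gives (5).

If $\beta s^2\le1/4$, write $\psi(s)=e^{-s^2/2}(1+z)$. Taylor's formula gives $|\psi(s)-e^{-s^2/2}-\kappa(is)^3/6|\le\beta s^4/6$, so

$$|z|\le\frac{\sqrt\beta\,|s|^3}3\le\frac{s^2}6,\qquad\Big|z-\frac{\kappa(is)^3}6\Big|\le\beta s^4 .$$

Since $|(1+z)^m-1-mz|\le m^2|z|^2e^{m|z|}$, we obtain

$$D(s)\le\beta s^2(ms^2+m^2s^4)e^{-ms^2/3}\le C\beta s^2e^{-ms^2/4},$$

and (5) holds again.

Apply Lemma D.1 with $L=m$, $S=m(Z-V)/\sigma$ and

$$H(u)=\Phi(u/\sqrt m)-\frac{\kappa\,\phi''(u/\sqrt m)}{6\sqrt m}.$$

Here $\hat H(s)=e^{-ms^2/2}(1+m\kappa(is)^3/6)$ and $|H'|\le C\beta$. By (5) and $\sigma\ge\sigma_0$, the supremum in question is at most

$$C\beta\Big(\frac1{\lambda m}+m^2e^{-cm}+\frac1m\Big)\le\frac{C\beta\sigma^4}m=\frac{CM}{m}.\qquad\square$$

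**Proof of Proposition 3.3.** For uniformity it suffices to treat an arbitrary sequence with $|\delta_m|\le L/m$. Put $u_m:=-\sqrt m\,Y+\sqrt m\,\delta_m/\sigma$, so that the probability on the right of (1) is $\mathbb E\Phi(u_m)$. Define

$$R_m:=P(Z\le r+\delta_m\mid X)-\Phi(u_m)+\frac{\kappa\,\phi''(\sqrt m\,Y)}{6\sqrt m}.$$

*The remainder.* The function $\phi''$ is even and Lipschitz, $|u_m+\sqrt m\,Y|\le C/\sqrt m$, and $|\kappa|\le\beta\le CM$. Lemma 3.2 therefore gives $m|R_m|\le CM$, which is integrable by B1.

Given $X$, both $\sqrt m(Z-V)/\sigma$ and $N$ have fourth moment at most $3\beta$. Markov's inequality, applied to their tails beyond $u_m$, gives

$$|P(Z\le r+\delta_m\mid X)-\Phi(u_m)|\le3\beta/u_m^4 .$$

Almost surely $Y\ne0$. Then $u_m^4\sim m^2Y^4$ and $\phi''(\sqrt m\,Y)$ decays exponentially in $m$, so $mR_m\to0$. Dominated convergence yields $\mathbb ER_m=o(1/m)$.

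*The skewness term.* The function $K$ is bounded, so B5′ gives $K(y)=K(0)+K'(0)y+y\,\omega(y)$, where $\omega$ is bounded and tends to $0$ at $0$. By Fubini's theorem and $\int\phi'''(u)\,du=\int u\phi'''(u)\,du=0$,

$$\mathbb E\big[\kappa\,\phi''(\sqrt m\,Y)\big]=-\int K\Big(\frac u{\sqrt m}\Big)\phi'''(u)\,du=-\frac1{\sqrt m}\int u\,\omega\Big(\frac u{\sqrt m}\Big)\phi'''(u)\,du .$$

The last integral tends to $0$ by dominated convergence. Taking expectations in the definition of $R_m$ now proves (1).

*The Gaussian term.* By B4′, the distribution function of $Y$ satisfies

$$F_Y(y)=F(r)+f_Y(0)y+\tfrac12f_Y'(0)y^2+y^2\tilde\omega(y),$$

where $\tilde\omega$ is bounded and tends to $0$ at $0$. Hence

$$P(V+\sigma N/\sqrt m\le r)=\mathbb EF_Y(-N/\sqrt m)=F(r)+\frac{f_Y'(0)}{2m}+o(1/m).$$

Together with (1) at $\delta=0$, this proves (2). □

**Proof of Proposition 4.1.** For each $y$, the variable $V-y\sigma$ has density

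$$w(x,y):=\int_{\sigma_0}^\infty h(x+yz,z)\,dz .$$

The functions $z^{-2}$ and $z^{-4}$ are integrable on $[\sigma_0,\infty)$. So the Cauchy–Schwarz inequality gives $w(q,0)<\infty$ by C6. With C7 it gives, for $|x-q|<\epsilon_0$,

$$\begin{aligned}|w(x,y)-w(q,0)|&\le\int_0^1\!\!\int_{\sigma_0}^\infty(|x-q|+|y|z)\,\big|\partial_1h\big(q+u(x-q)+uyz,\,z\big)\big|\,dz\,du\\&\le C(|x-q|+|y|).\end{aligned}$$

Taking $y=0$ shows that $w(q,0)=F'(q)$. The density of $V+\sigma N/\sqrt m$ at $x$ is $\mathbb Ew(x,-N/\sqrt m)$, which therefore equals $F'(q)+O(m^{-1/2})$ uniformly over $|x-q|\le L/m$. Integrating it from $q$ to $q+\delta$ and using (1) twice, we get

$$P(Z\le q+\delta)-P(Z\le q)=F'(q)\,\delta+o(1/m).$$

Add (2), noting that $F(q)=p$ because $F$ is continuous. □

**Proof of Theorem 5.1.** Let $\nu:=\sqrt{T/\log T}$ in (a), and $\nu:=T^{1/3}$ in (b) and (c). In every case $n_k/\nu^2\to b_k$, $m_k\to\infty$ and $P(V_k=r_k)=0$.

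Take any deterministic thresholds $x_k=x_k(T)\to r_k$, and put $I_{ki}:=\mathbb I(Z_{ki}\le x_k)$. By the conditional law of large numbers, $I_{k1}-\mathbb I(V_k\le r_k)\to0$ in probability, where $V_k$ is taken from the first run. Indicators are bounded, so their covariances converge as well. Now

$$\nu\big[\hat F_k(x_k)-\mathbb E\hat F_k(x_k)\big]_k=\sum_{i\ge1}\Big[\frac{\nu}{n_k}(I_{ki}-\mathbb EI_{ki})\,\mathbb I(i\le n_k)\Big]_k$$

is a finite sum of independent, centered vectors with norms uniformly $O(1/\nu)$. Its covariance matrix has entries

$$\frac{\nu^2\min(n_k,n_j)}{n_kn_j}\operatorname{Cov}(I_{k1},I_{j1})\to\Sigma_{kj}.$$

By Lemma D.2,

$$\nu\big[\hat F_k(x_k)-\mathbb E\hat F_k(x_k)\big]_k\Rightarrow W.\tag{6}$$

For (a) and (b), take $x_k=r_k$. In (a), the normalized bias tends to $0$ by Proposition 3.1 and (4). In (b), it tends to $d_k/(2a_k)$ by (2). Both parts now follow from (6).

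For (c), fix $s\in\mathbb R^l$ and take $x_k=q_k+s_k/\nu$. By (3),

$$\nu\big(\mathbb E\hat F_k(x_k)-p_k\big)\to F_k'(q_k)s_k+\frac{d_k}{2a_k}.$$

We have $Q_k\le x$ if and only if $\hat F_k(x)\ge p_k$. So (6) gives

$$P\big(\nu(Q_k-q_k)\le s_k\ \forall k\big)=P\big(\hat F_k(x_k)\ge p_k\ \forall k\big)\to P\Big(-W_k-\frac{d_k}{2a_k}\le F_k'(q_k)s_k\ \ \forall k\Big).$$

The boundary of the limiting event has probability zero because each $W_k$ has positive variance $p_k(1-p_k)/b_k$. Since $-W$ and $W$ have the same law, this proves (c). □

**Proof of Corollary 6.1.** In (a), the estimator is unbiased, and conditioning on $X$ gives $\operatorname{Var}Z=(\rho+(1-\rho)/m)\operatorname{Var}G$. Therefore

$$\frac{T\cdot\mathrm{MSE}}{\operatorname{Var}G}=\rho t+(1-\rho)+\rho m+\frac{(1-\rho)t}m .$$

The last two terms have constant product, so their sum is least when they are equal.

In (b) and (c), the budget constraint forces $ab=1$. In (b), the AMSE is $av(\log T)/T$, which is nondecreasing in $a$. In (c), the arithmetic–geometric mean inequality gives

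$$T^{2/3}\,\mathrm{AMSE}=\frac{d^2}{4a^2}+\frac{av}2+\frac{av}2\ge3\Big(\frac{|d|v}4\Big)^{2/3},$$

with equality exactly when $a^3=d^2/(2v)$. For the quantile, divide by $F'(q)^2$. □

**Proof of Corollary 6.2.** The function $e$ is eventually decreasing, and $e(\tau T)/e(T)\to\tau^{-\alpha}$ for each $\tau>0$. Along any subsequence on which $T_k/T\to\tau_k$ for all $k$, we therefore have $e(T_k)/e(T)\to\tau_k^{-\alpha}$, read as $\infty$ if $\tau_k=0$. By compactness it suffices to find the unique minimizers over $\tau_k>0$, $\sum_k\tau_k=1$.

If $\mu=\max_k\gamma_k\tau_k^{-\alpha}$, then $\tau_k\ge(\gamma_k/\mu)^{1/\alpha}$ for all $k$. Summing gives $\mu\ge(\sum_k\gamma_k^{1/\alpha})^\alpha$, with equality exactly when $\tau_k\propto\gamma_k^{1/\alpha}$. For the sum, Hölder's inequality gives

$$\sum_k\gamma_k^{1/(1+\alpha)}\le\Big(\sum_k\gamma_k\tau_k^{-\alpha}\Big)^{1/(1+\alpha)}\Big(\sum_k\tau_k\Big)^{\alpha/(1+\alpha)},$$

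with equality exactly when $\tau_k\propto\gamma_k^{1/(1+\alpha)}$. □

## REFERENCES

DERUMIGNY, A., GIRARD, L., AND GUYONVARCH, Y. 2021. Explicit non-asymptotic bounds for the distance to the first-order Edgeworth expansion. arXiv:2101.05780.

FELLER, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

GIORGI, D., LEMAIRE, V., AND PAGÈS, G. 2018. Weak error for nested multilevel Monte Carlo. arXiv:1806.07627.

GORDY, M. B. AND JUNEJA, S. 2010. Nested simulation in portfolio risk measurement. *Management Science 56*, 1833–1848.

GUO, E. A. AND HENDERSON, S. G. n.d. Optimal budget allocation in the evaluation of simulation-optimization algorithms. Manuscript with electronic appendix, Cornell University.

JOCHMANS, K. AND WEIDNER, M. 2019. Inference on a distribution from noisy draws. arXiv:1803.04991.

LEE, S.-H. 1998. *Monte Carlo Computation of Conditional Expectation Quantiles*. Ph.D. thesis, Stanford University.

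LEE, S.-H. AND GLYNN, P. W. 2003. Computing the distribution function of a conditional expectation via Monte Carlo: Discrete conditioning spaces. *ACM Transactions on Modeling and Computer Simulation 13*, 238–258.

VAN DER VAART, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press, Cambridge.
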